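# Trading Users for Privacy: A Scaling Law for Local Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassily and Smith showed that the optimal error of a locally private histogram depends on the number of users $n$ and the privacy parameter $\epsilon$ only through $n\epsilon^2$. We ask whether this is a property of histograms or of the local model itself.

We consider one-round protocols with public coins, i.i.d. data and $\epsilon\le1$. Up to universal constant factors, $n$ users who satisfy $(\epsilon,\delta)$-local privacy are equivalent to an analyst who sees two things: the mean of a unit-norm encoding of the items, in Gaussian noise of variance $1/(n(\epsilon^2+\delta))$, and $n\delta$ items in the clear. Each side simulates the other in total variation, whatever the task and the universe size $d$. Hence $n\epsilon^2$ and $n\delta$ determine the power of the model, with no logarithmic loss.

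As an application, the histogram lower bound of Bassily and Smith, proved for $\delta=o(1/(n\log n))$, holds up to $\delta=\epsilon/\sqrt{n\log d}$. For large universes this range is optimal up to a factor of $\log n$.

The law fails without public coins. There is a task that one user solves at $\epsilon=1$ and that no bounded number of private-coin users solve at $\epsilon=1/2$.

## 1 Introduction

Suppose a company collects locally private reports and is told to reduce its privacy parameter by a factor of $r$. Can it obtain the same results from $O(r^2)$ times as many users? If it may instead relax the parameter, can it make do with correspondingly fewer? When the server only estimates an average, both answers follow from a variance calculation. A general protocol, however, may ask each user a different question and combine the answers arbitrarily.

**Definition 1.1.** A randomizer $Q$ on a universe $\mathcal V=[d]$ is *$(\epsilon,\delta)$-LDP* if $\Pr[Q(v)\in S]\le e^\epsilon\Pr[Q(v')\in S]+\delta$ for all items $v,v'$ and all sets $S$.

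We use the one-round model of Bassily and Smith [BS15], with items drawn i.i.d. from an unknown distribution $P$. In an *$(n,\epsilon,\delta)$-protocol*, public coins select an $(\epsilon,\delta)$-LDP randomizer with finite range for each of $n$ users. The server outputs a randomized function of the coins and the reports. The protocol is *private-coin* if the randomizers are fixed in advance.

The frequency oracle and the unique heavy hitter protocol of [BS15] have the same form: items are encoded as unit vectors, and the server obtains a noisy average. We compare arbitrary protocols with an idealization of this form.

**Definition 1.2.** In an *ideal $(t,m)$-protocol*, an analyst draws a random encoding $\phi:\mathcal V\to\mathbb R^D$, of any finite dimension, with $\|\phi(v)\|^2\le t$ for all $v$. She then receives:

- the vector $\phi(P)+\mathcal N(0,I_D)$, where $\phi(P)=\mathbb E_{v\sim P}\,\phi(v)$;
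- at most $m$ independent *clear samples* from $P$.

She outputs a randomized function of these and of her coins. We call $t$ the *budget*.

One protocol *simulates* another within $\gamma$ if, for every $P$, their outputs are within total variation distance $\gamma$. A simulation therefore solves every task that the original solves, with failure probability larger by at most $\gamma$.

We write $\Delta(x)$ for a universal nonincreasing function of the form $\exp(-\Omega(x/\log^4x))$, which may change from line to line within a proof. We may take $\Delta\ge1$ on any fixed bounded interval, so its argument can always be assumed large. Logarithms written $\log$ are in base 2.

### 1.1 Our Results

**Local protocols are equivalent to ideal protocols.**

**Theorem 1.3.** There is a universal constant $C\ge1$ such that the following hold for all $d,n\ge1$, $\epsilon\in(0,1]$ and $\delta\in[0,1]$.

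(a) Every $(n,\epsilon,\delta)$-protocol is simulated by an ideal $\big(Cn(\epsilon^2+\delta),\,Cn\delta\big)$-protocol.

(b) Every ideal $\big(n(\epsilon^2+\delta)/C,\,n\delta/C\big)$-protocol is simulated by an $(n,\epsilon,\delta)$-protocol. If $\delta=0$, each user sends one bit.

Both simulations are within $\Delta(n)$ if $\delta=0$, and within $\Delta(n\delta)$ if $\delta>0$.

For example, take $\delta=0$ and let $\phi(v)$ be a multiple of the $v$-th basis vector. Part (b) gives a one-bit frequency oracle whose $d$ errors are, jointly, within $\Delta(n)$ of independent Gaussians of variance $O(1/(n\epsilon^2))$. This holds however large $d$ is.

The main difficulty is avoiding a factor of $\log n$. Converting between bits and Gaussians by truncation incurs an error in each coordinate, and making that error $1/n$ costs a logarithm. We instead construct a bounded, exactly unbiased estimator of a Gaussian mean that uses a random precision of constant expectation. Both simulations rest on it.

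**A scaling law for every task.**

**Theorem 1.4.** For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. If $\epsilon,\epsilon'\in(0,1]$ and
$$n'\epsilon'^2\ge C_\gamma\, n\epsilon^2,\qquad n'\delta'\ge C_\gamma\, n\delta,$$
then every $(n,\epsilon,\delta)$-protocol is simulated within $\gamma$ by an $(n',\epsilon',\delta')$-protocol.

If $\delta=0$ and $\eta^2n'\epsilon'^2\ge C_\gamma n\epsilon^2$ for some $\eta\in(0,1]$, the simulation is possible even when its users' items are drawn from $\eta P+(1-\eta)U$, for any known distribution $U$.

Thus, up to a fixed slack in the failure probability, the sample complexity of every task under pure local privacy is proportional to $1/\epsilon^2$. The second statement concerns the $\eta$-degrading channel of [BS15]. They showed that this channel is at least as harmful as replacing $\epsilon$ by $O(\eta\epsilon)$. Theorem 1.4 shows that, up to constants, it is never more harmful.

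**When $\delta$ helps for histograms.** Let $\mathrm{Err}$ be the smallest $\ell_\infty$ error with which an $(n,\epsilon,\delta)$-protocol can estimate every $P$ with probability $2/3$.

**Corollary 1.5.** For $d\ge2^{10}$, $n\ge2$ and $\epsilon\in(0,1]$,
$$\Omega\left(\min\left\{1,\ \sqrt{\frac{\log d}{n\epsilon^2}},\ \frac1{n\delta}\right\}\right)\le\mathrm{Err}\le O\left(\sqrt{\frac{\log n}{n\epsilon^2}}+\frac{\log n}{n\delta}\right).$$

So the minimax lower bound of [BS15] holds whenever $\delta\le\epsilon/\sqrt{n\log d}$. If $\log n\ll\log d\le n\epsilon^2$, it fails once $\delta\gg\epsilon\log n/\sqrt{n\log d}$.

**Public coins are necessary.** Suppose all users hold the same string in $\{\pm1\}^M$, at least about half of whose entries are $+1$, and the server must point to one such entry. One user succeeds with probability $e^\epsilon/(1+e^\epsilon)-o(1)$. For fixed $\epsilon$, we show that $o(\log M)$ private-coin users do no better (Theorem 5.1).

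Our results concern information only. We do not bound running times or optimize constants.

### 1.2 Other Related Work

Duchi, Jordan and Wainwright [DJW13] introduced the view that local privacy reduces the effective sample size from $n$ to $n\epsilon^2$. They, and later Duchi and Rogers [DR19], proved general information inequalities and matched them with protocols for particular problems. Kasiviswanathan et al. [KLNRS08] gave a general equivalence with statistical queries that loses polynomial factors. Section 4 builds on their rejection sampling, as does the one-bit transformation of [BS15].

Two results are closest to ours.

- Edmonds, Nikolov and Ullman [ENU20] showed that encoding and averaging is optimal among one-round protocols for linear queries and agnostic learning, up to polylogarithmic factors and a loss in accuracy.
- Joseph, Mao and Roth [JMR20], using [BM15], proved a $\Theta(1/\epsilon^2)$ law for problems derived from two-player communication games. Their tight reduction uses sequential interaction and does not preserve rounds.

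Theorems 1.3 and 1.4 cover all tasks, use one round and lose only constants. Approximate local privacy was known to reduce to pure privacy when $\delta\ll1/n$ [BNS18, CSUZZ19], whereas Theorem 1.3 covers every $\delta$. Public coins were known to help in distribution testing [ACFT19], where both models still scale as $1/\epsilon^2$.

Our notion of simulation is Le Cam's [LC64]. Classical Gaussian equivalences such as [Nus96] are asymptotic and need smoothness, while the reductions of [MW15, LBP24] work coordinate by coordinate. Removing bias with a random level is due to McLeish [McL11] and Rhee and Glynn [RG15], and is related to Bernoulli factories [NP05]. Ben-David and Blais [BB20] convert adaptively between noisy bits of different biases at quadratic cost.

## 2 Building Blocks

### 2.1 A Bounded Unbiased Estimator

In this section $Z$ is a standard normal variable, independent of everything else.

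**Lemma 2.1.** There are a random integer $K\ge64$, a constant $B\in[1,1.1]$ and odd functions $g_k:\mathbb R\to[-1,1]$ such that
$$\mathbb E\,g_K(\sqrt K\theta+Z)=\theta/B\qquad\text{for all }\theta\in[-1,1],$$
and $A:=\mathbb E\big[K\exp\big(K/(3200\log^4K)\big)\big]$ is finite.

*Proof.* Let $k_j=2^jk_0$ for a large constant $k_0\ge64$, and let $b_j=1+\frac1{20(j+1)}$. Let $X_j$ be the average of the first $k_j$ terms of an i.i.d. $\mathcal N(\theta,1)$ sequence. Let $J$ be the first $j\ge0$ with $|X_j|\le b_j$. For $|\theta|\le1$ we have $\Pr[|X_j|>b_j]\to0$, so $J$ is finite almost surely. Define
$$h_j(x)=\mathbb E\big[X_0\mathbf 1\{J=j\}\mid X_j=x\big].$$
The differences $X_i-X_j$ for $i<j$ form a centered Gaussian vector that is independent of $X_j$ and whose law does not depend on $\theta$. Hence $h_j$ is odd and does not depend on $\theta$. Moreover,
$$\theta=\mathbb EX_0=\sum_{j\ge0}\mathbb E\,h_j(X_j).$$

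We have $|h_0|\le w_0:=1.05$. For $j\ge1$, the event $J=j$ requires $|X_j|\le b_j$ and $|X_{j-1}-X_j|>\frac1{20j(j+1)}$. The latter difference has variance $1/k_j$. Also, $\mathbb E[X_0^2\mid X_j=x]\le2$ when $|x|\le b_j$. Cauchy–Schwarz and the Gaussian tail bound give
$$|h_j|\le w_j:=2\exp\left(-\frac{k_j}{1600(j+1)^4}\right).$$
Choose $k_0$ so that $B:=\sum_{j\ge0}w_j\le1.1$. Set $\Pr[K=k_j]=w_j/B$ and $g_{k_j}(x)=h_j(x/\sqrt{k_j})/w_j$. The expansion of $\theta$ gives the required identity. Finally, $A$ is finite because $j+1\le\log k_j$. ∎

We call a draw of $K$ a *level*. Sums of levels are rarely large.

**Lemma 2.2.** Let $K_1,\dots,K_N$ be copies of $K$ and let $\xi_1,\dots,\xi_N$ take values in $[0,1]$, with all $2N$ variables independent. If $L\ge\max\{64,\,2A\sum_i\mathbb E\xi_i\}$, then
$$\Pr\Big[\sum_iK_i\xi_i>L\Big]\le\exp\left(-\frac L{6400\log^4L}\right).$$

*Proof.* Put $s=1/(3200\log^4L)$ and $Y_i=\min\{K_i\xi_i,L\}$. Both $\log^4k$ and $k/\log^4k$ increase for $k\ge64$, so $s\min\{K,L\}\le K/(3200\log^4K)$. Using $e^x-1\le xe^x$, we get $\mathbb Ee^{sY_i}\le1+sA\,\mathbb E\xi_i$. Thus $\mathbb Ee^{s\sum Y_i}\le e^{sL/2}$. The event in the lemma implies $\sum Y_i\ge L$, so Markov's inequality completes the proof. ∎

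### 2.2 Reference Distributions

Write $Q_v$ for the law of $Q(v)$, and $Q_P=\mathbb E_{v\sim P}Q_v$. If $Q$ is $(\epsilon,\delta)$-LDP and $\mu$ is its law on a fixed item, then for every $v$,
$$\sum_y\big(Q_v(y)-e^\epsilon\mu(y)\big)_+\le\delta,\qquad\sum_y\big(e^{-\epsilon}\mu(y)-Q_v(y)\big)_+\le\delta.\tag{1}$$
Call $Q$ *$\epsilon$-bounded* if (1) holds with $\delta=0$ for some distribution $\mu$.

We will use the standard fact that an $(\epsilon,\delta)$-LDP randomizer is within total variation $2\delta$, on each input, of an $\epsilon$-bounded one. To see this, clip $Q_v$ pointwise to $[e^{-\epsilon}\mu,e^\epsilon\mu]$. This changes it by at most $2\delta$ in $\ell_1$ and changes its mass by at most $\delta$. Then restore the mass by moving toward $e^{-\epsilon}\mu$ or $e^\epsilon\mu$.

## 3 Simulating Ideal Protocols

This section proves Theorem 1.3(b). We first treat unit vectors with $\delta=0$, and then reduce the general case to this one.

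### 3.1 Gaussian Noise from One-Bit Reports

Fix unit vectors $u(v)\in\mathbb R^D$ for $v\in\mathcal V$. As in [DJW13, BBNS19], each user chooses the sign of a random direction. Here the bias of that sign and the weight of the report come from Lemma 2.1. Let
$$\kappa=\tanh(\epsilon/2),\qquad L=2An,\qquad\lambda=n/2,\qquad\psi_k(x)=\mathbb E\,g_k\big(x+\sqrt{k/L}\,Z\big).$$
Each $\psi_k$ is odd and takes values in $[-1,1]$.

**Algorithm 1: one-bit protocol for a Gaussian observation.**

1. For each user $i$, the public coins draw a level $k_i$ and a vector $z_i\sim\mathcal N(0,I_D)$.
2. User $i$ sends a bit $b_i\in\{\pm1\}$ with mean $\kappa\,\psi_{k_i}(\langle u(v_i),z_i\rangle)$.
3. The server draws $N\sim\mathrm{Poisson}(\lambda)$. If $N>n$, or if $T=\sum_{i\le N}k_i$ exceeds $L$, it outputs $0$.
4. Otherwise it outputs $\sum_{i\le N}\sqrt{k_i}\,b_iz_i+\mathcal N(0,(2L-T)I_D)$.

**Theorem 3.1 (Privacy).** Algorithm 1 is $\epsilon$-LDP for every value of the public coins.

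*Proof.* Each value of $b_i$ has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$, and $(1+\kappa)/(1-\kappa)=e^\epsilon$. ∎

**Theorem 3.2 (Error).** For every $P$ and $D$, the output of Algorithm 1 is within $\Delta(n)$ of $\mathcal N\big(\frac{\lambda\kappa}Bu(P),\,2LI_D\big)$.

We first compute the effect of one report. Let
$$W\sim\mathcal N(0,LI_D),\qquad\theta_v=\langle u(v),W\rangle/L,\qquad\bar g_k(\theta)=\mathbb E\,g_k(\sqrt k\theta+Z).$$

**Claim 3.3.** Let $y=bz$ be the signed direction of a user with level $k\le L$, and let $Z'\sim\mathcal N(0,I_D)$ be independent of it. For every bounded measurable $G$,
$$\mathbb E\,G\big(\sqrt k\,y+\sqrt{L-k}\,Z'\big)=\mathbb E\Big[G(W)\big(1+\kappa\,\mathbb E_{v\sim P}\,\bar g_k(\theta_v)\big)\Big].$$

*Proof.* Since $\psi_k$ is odd, $y$ has density $1+\kappa\,\mathbb E_v\psi_k(\langle u(v),y\rangle)$ with respect to $\mathcal N(0,I_D)$. So the left side equals
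$$\mathbb E\Big[G(W)\big(1+\kappa\,\mathbb E_v\psi_k(\langle u(v),z\rangle)\big)\Big],$$
where $z$ is standard normal and $W=\sqrt k\,z+\sqrt{L-k}\,Z'$. Given $W$, the variable $\langle u(v),z\rangle$ is normal with mean $\sqrt k\,\theta_v$ and variance $1-k/L$. The definition of $\psi_k$ supplies the remaining variance $k/L$. Hence $\mathbb E[\psi_k(\langle u(v),z\rangle)\mid W]=\bar g_k(\theta_v)$. ∎

*Proof of Theorem 3.2.* We gradually replace a deterministic shift by reports. Suppose first that there are infinitely many users, arriving at the times of a unit-rate Poisson process $N_s$. For $0\le s\le\lambda$, let
$$T_s=\sum_{i\le N_s}k_i,\qquad Y_s=\sum_{i\le N_s}\sqrt{k_i}\,b_iz_i+(\lambda-s)\frac\kappa Bu(P).$$
Fix a measurable $F:\mathbb R^D\to[0,1]$. Let $F_\sigma(x)=\mathbb EF(x+\sqrt\sigma Z')$, and define
$$\Phi(s)=\mathbb E\big[\mathbf 1\{T_s\le L\}\,F_{2L-T_s}(Y_s)\big].$$
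Then $\Phi(0)$ is the mean of $F$ under the target Gaussian. The mean of $F$ on the algorithm's output differs from $\Phi(\lambda)$ by at most $\Pr[N_\lambda>n]+\Pr[T_\lambda>L]$.

For $\sigma\ge L$, the function $F_\sigma$ is smooth with uniformly bounded gradient. Dynkin's formula for the process $(T_s,Y_s)$ gives
$$\Phi(\lambda)-\Phi(0)=\int_0^\lambda\mathbb E\big[\mathbf 1\{T_s\le L\}\,\Gamma(T_s,Y_s)\big]\,ds,$$
where
$$\Gamma(T,x)=\mathbb E_{k,y}\big[\mathbf 1\{T+k\le L\}F_{2L-T-k}(x+\sqrt k\,y)\big]-F_{2L-T}(x)-\frac\kappa B\langle u(P),\nabla F_{2L-T}(x)\rangle.$$

Fix $T\le L$ and $x$, and put $G(w)=F_{L-T}(x+w)\in[0,1]$. Then $F_{2L-T}(x)=\mathbb EG(W)$. Differentiating the Gaussian density gives
$$\langle u(P),\nabla F_{2L-T}(x)\rangle=\mathbb E[G(W)\,\mathbb E_v\theta_v].$$
Apply Claim 3.3 to the first term of $\Gamma$. Dropping the indicator afterwards changes that term by at most $2\Pr[T+K>L]$. Therefore
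$$|\Gamma(T,x)|\le2\Pr[T+K>L]+\kappa\,\mathbb E_{v,W}\big|\mathbb E_K\bar g_K(\theta_v)-\theta_v/B\big|.$$
By Lemma 2.1, the last absolute value is zero when $|\theta_v|\le1$. It is at most $2|\theta_v|$ otherwise. Since $\theta_v\sim\mathcal N(0,1/L)$, its expectation is at most $e^{-L/2}$.

The integral $\int_0^\lambda\Pr[T_s\le L<T_s+K]\,ds$ is the expected number of jumps across $L$, which equals $\Pr[T_\lambda>L]$. Hence
$$|\Phi(\lambda)-\Phi(0)|\le2\Pr[T_\lambda>L]+\lambda e^{-L/2}.$$
Finally, $\Pr[N_\lambda>n]=e^{-\Omega(n)}$, and $\Pr[k_1+\dots+k_n>L]\le\Delta(n)$ by Lemma 2.2. These two bounds also control $\Pr[T_\lambda>L]$. ∎

### 3.2 The General Case

*Proof of Theorem 1.3(b).* The public coins draw the analyst's encoding $\phi$. After division by $\sqrt{2L}$, Algorithm 1 simulates $\sqrt{t_0}\,u(P)+\mathcal N(0,I)$, where
$$t_0=\frac{n\kappa^2}{16AB^2}=\Omega(n\epsilon^2).$$
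If $\|\phi(v)\|^2\le t_0$ for all $v$, append a coordinate to $\phi(v)/\sqrt{t_0}$ to make it a unit vector, and discard that coordinate from the output. This settles the case $\delta=0$.

For $\delta>0$, let $\alpha=\epsilon^2/(\epsilon^2+\delta)$ and form two groups of $\lfloor n/2\rfloor$ users. The first group runs Algorithm 1 to produce $S_1=\sqrt\alpha\,\phi(P)+\mathcal N(0,I)$, which has budget at most $n\epsilon^2/C$.

Each user in the second group sends her item with probability $\delta$, and a blank otherwise. This is $(0,\delta)$-LDP. Except with probability $e^{-\Omega(n\delta)}$, the server receives at least $n\delta/3$ items, and given their number they are i.i.d. from $P$. It sets aside $\lfloor n\delta/C\rfloor$ of them as clear samples.

On $\lfloor n\delta/6\rfloor$ other revealed items, the server runs Algorithm 1 itself with privacy parameter 1. This produces $S_2=\sqrt{1-\alpha}\,\phi(P)+\mathcal N(0,I)$, which has budget at most $n\delta/C$. Then $\sqrt\alpha\,S_1+\sqrt{1-\alpha}\,S_2$ is the required observation, and the total error is $\Delta(n\delta)$. ∎

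## 4 The Full Equivalence

### 4.1 Generic Simulation of Local Protocols

We now prove Theorem 1.3(a). The analyst draws the protocol's public coins, which fixes the randomizers. She must then produce, independently for each user, a report with law $Q_P$. If $\delta>1/30$, she can do this from $n\le30n\delta$ clear samples. So assume $\delta\le1/30$, and let $m=\lceil n\delta\rceil$.

We describe the construction for one user and omit her index. It uses only (1), so for $\delta=0$ it applies to all $\epsilon$-bounded randomizers. On the support of $\mu$, define
$$s_v(y)=\min\{Q_v(y)/\mu(y),\,e^\epsilon\},\qquad\xi_v(y)=(e^{-\epsilon}-s_v(y))_+,\qquad s_P=\mathbb E_{v\sim P}\,s_v.$$
By (1), the measure $Q_v-s_v\mu$ is nonnegative and has mass at most $\delta$. Also,
$$\mathbb E_\mu\xi_v\le\delta,\qquad(s_v-1)^2\le(2\epsilon+\xi_v)^2\le8\epsilon^2+2\xi_v.\tag{2}$$

An approximately private randomizer can make a report impossible, and Lemma 2.1 cannot produce acceptance probabilities close to zero. We locate such reports using $m$ clear *pilot* samples $v_1,\dots,v_m$, shared among all users. Let
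$$H=\Big\{y:\ \frac1m\sum_{j}s_{v_j}(y)<0.3\Big\},\qquad\Lambda=\{y:\ s_P(y)<1/4\}.$$
If $\delta=0$, take $H=\emptyset$, and note that $\Lambda$ is empty too. The analyst knows $H$, while $\Lambda$ is used only in the analysis.

On $H$, the average of the $\xi_{v_j}$ exceeds $1/e-0.3>1/15$. On $\Lambda$, so does $\mathbb E_{v\sim P}\xi_v$. By Hoeffding's inequality, each $y\in\Lambda$ lies in $H$ except with probability $e^{-m/1500}$. Together with (2), this gives
$$\mu(H)\le15\delta,\qquad\mu(\Lambda)\le15\delta,\qquad\mathbb E\,\mu(\Lambda\setminus H)\le15\delta e^{-m/1500}.\tag{3}$$

Write $|\cdot|$ for the total (signed) mass of a measure. Let $\mu^\circ$ be the restriction of $\mu$ to the complement of $H$, and put
$$\ell_v=Q_v-s_v\mu^\circ,\qquad w=1-|\mu^\circ|/8,\qquad c=\frac{w}{1-(1-w/6)^{20}}.$$
Then $\ell_v\ge0$ and $|\ell_v|\le\delta+15e\delta\le42\delta$. Also $w\in[7/8,15/16]$. Since $(41/48)^{20}<1/16$, we have $c\le1$.

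**Algorithm 2: generating the reports.**

1. For each user, prepare 20 *trials*. For each trial, draw a candidate $y\sim\mu$ and a level $k$, and give the encoding $\phi(v)$ the coordinate $\frac45\sqrt k\,(s_v(y)-1)$.
2. Obtain the Gaussian observation and the pilot samples. If $X$ is the observed coordinate of a trial, set
$$\hat s=\tfrac32+\tfrac54B\,g_k\big(X-\tfrac25\sqrt k\big)\in\big[\tfrac18,\tfrac{23}8\big].$$
3. In each trial, choose one of three actions.
   - With probability $1/2$: if $y\notin H$, return $y$ with probability $(\hat s-1/8)/3$.
   - With probability $7\delta$: take a fresh clear sample $v$ and return a draw from the sub-probability measure $\ell_v/(42\delta)$.
   - Otherwise: return nothing.
4. If some trial of a user returned a value, then with probability $c$ her report is the first such value. In all other cases, her report is a fresh draw from $\mu^\circ/|\mu^\circ|$.

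The encoding does not depend on the clear samples, as Definition 1.2 requires. We first analyze the algorithm without resource limits.

**Lemma 4.1 (Error).** The generated reports are jointly within $O(n\delta e^{-m/1500})$ of the true reports. If $\delta=0$, they have exactly the right law.

*Proof.* Condition on the pilot samples. All trials are then independent. For one user,
$$Q_P=\mu^\circ/8+\nu,\qquad\text{where }\ \nu=(s_P-1/8)\mu^\circ+\mathbb E_{v\sim P}\,\ell_v\ \text{ and }\ |\nu|=w.$$
The argument of $g_k$ in Step 2 is $\sqrt k\,\theta+Z$ with $\theta=\frac45(s_P(y)-\frac32)$. If $y\notin\Lambda$, then $s_P(y)\in[1/4,e]$, so $|\theta|\le1$. Lemma 2.1 then gives $\mathbb E[\hat s\mid y]=s_P(y)$. Hence the sub-probability law $\nu'$ of the value returned by a trial satisfies
$$\|\nu'-\nu/6\|_1\le\mu(\Lambda\setminus H).$$

The first case of Step 4 contributes the measure
$$\Psi(\nu')=c\,\nu'\sum_{j=0}^{19}(1-|\nu'|)^j.$$
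By the choice of $c$, we have $\Psi(\nu/6)=\nu$. The sum is a bounded Lipschitz function of $|\nu'|\in[0,1]$, so $\|\Psi(\nu')-\nu\|_1=O(\mu(\Lambda\setminus H))$. The remaining probability is $1-w=|\mu^\circ|/8$ up to the same error, and so it contributes $\mu^\circ/8$ up to that error. Summing over users and applying (3) proves the lemma. ∎

**Lemma 4.2 (Resources).** Algorithm 2 can be restricted to budget $320An\epsilon^2+80Am$ and $281m$ clear samples. This adds error $\Delta(n)$ if $\delta=0$, and $\Delta(n\delta)$ otherwise.

*Proof.* All sums below run over the $20n$ trials. By Lemma 2.2, $\sum k\le40An$ except with probability $\Delta(n)$. If this fails, the analyst gives up. By (2),
$$\|\phi(v)\|^2\le8\epsilon^2\sum k+2R_v,\qquad\text{where }R_v=\sum k\,\xi_v(y).$$
If $\delta=0$, then $R_v=0$ and no clear samples are used, so we are done.

Let $\delta>0$. Step 3 requests $\mathrm{Binomial}(20n,7\delta)$ samples. This is at most $280m$ except with probability $e^{-\Omega(m)}$, in which case the analyst again gives up.

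For each $v$ with $R_v>40Am$, replace $s_v$ in the encoding by $s_v+\xi_v\in[e^{-\epsilon},e^\epsilon]$. The new encoding $\phi'$ meets the budget at every item, and $\|\phi'(v)-\phi(v)\|^2\le R_v$. For each fixed $v$, we have $\mathbb ER_v\le20Am$, and Lemma 2.2 gives $\Pr[R_v>40Am]\le\Delta(m)$. By Cauchy–Schwarz,
$$\mathbb E\|\phi'(P)-\phi(P)\|\le\sqrt{20Am\,\Delta(m)},$$
which is again of the form $\Delta(m)$. The total variation distance between two Gaussians with identity covariance is at most the distance between their means. The lemma follows. ∎

Lemmas 4.1 and 4.2 prove Theorem 1.3(a).

### 4.2 The Scaling Law

*Proof of Theorem 1.4.* Choose an integer $q\ge1$ with $\Delta(q)\le\gamma/4$. Let $a=\lceil8q/\gamma^2\rceil$ and $C_\gamma=aC^2$. By adding ignored users, we may regard the given protocol as having $N=an$ users.

Suppose first that $n\delta\ge\gamma/8$. Then $N\delta\ge q$ and $n'\delta'\ge q$. Apply Theorem 1.3(a) with $N$ users, and then Theorem 1.3(b) with parameters $(n',\epsilon',\delta')$. The hypotheses provide enough budget and enough samples, and the total error is at most $\gamma/2$.

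Now suppose that $n\delta<\gamma/8$. By Section 2.2, we can make the $n$ original randomizers $\epsilon$-bounded at a cost of $\gamma/4$. Each then satisfies $\mathrm{KL}(Q_P\|\mu)\le(e^\epsilon-1)^2\le4\epsilon^2$. There are two subcases.

- If $n\epsilon^2\le\gamma^2/8$, Pinsker's inequality puts the reports within $\gamma/2$ of draws from their reference distributions. No users are needed.
- Otherwise $N\epsilon^2\ge q$, so $N,n'\ge q$. Apply the two simulations with $\delta=0$, at a further cost of $\gamma/2$.

For the degraded input, only the last subcase changes. Use the encoding $\phi/\eta$, whose budget is larger by a factor of $\eta^{-2}$. Its mean under $\eta P+(1-\eta)U$ is $\phi(P)$ plus a known vector, which the server subtracts. ∎

### 4.3 Histograms with Large $\delta$

*Proof of Corollary 1.5.* For the lower bound, fix an integer $q$ with $\Delta(q)\le0.1$. Increase $n$ to $n+q$ and $\delta$ to $\max\{\delta,q/(n+q)\}$. By Theorem 1.3(a), the protocol is simulated within $0.1$ by an ideal protocol with $t=O(n\epsilon^2+n\delta+1)$ and $m=O(n\delta+1)$.

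We use the instances of [BS15]. A uniformly random item $V$ receives mass $\eta$, and the remaining mass follows the uniform distribution $U$. Let $\eta$ be a small constant times the minimum in the statement, so that $\eta m\le0.1$ and $\eta^2t/2\le0.1\ln d$.

Replacing the clear samples by samples from $U$ costs at most $\eta m$ in total variation. The Gaussian observation carries at most $\eta^2t/2$ nats of information about $V$. By Fano's inequality, the original protocol identifies $V$ with probability at most $0.3+1/\log d<2/3$. But any estimate with error below $\eta/2$ identifies $V$.

For the upper bound, we may assume that $n\delta$ is large. By Theorem 1.3(b), it suffices to give an ideal protocol with $t=n\epsilon^2/C$ and $m=\lfloor n\delta/C\rfloor$. Let $\phi(v)=\sqrt t\,\mathbf e_v$. As in hybrid protocols [AKZHL17], list the items that appear in the clear samples. Estimate their frequencies from the Gaussian observation, and estimate all other frequencies as zero.

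With probability at least $0.9$, two things hold. Every item of mass at least $(\ln m+3)/m$ is listed, and each of the at most $m$ listed estimates has error $O(\sqrt{\log n/t})$. ∎

## 5 Lower Bound without Public Coins

Let $\mathcal V_M$ consist of the strings in $\{\pm1\}^M$ with at least $M/2-M^{3/4}$ entries equal to $+1$. All users hold the same $x\in\mathcal V_M$, and the server must output a position $J$ with $x_J=+1$.

A single user can select exactly $\lceil M/2-M^{3/4}\rceil$ such positions. She then reports a random position, giving weight $e^\epsilon$ to the selected ones and weight 1 to the rest. The normalization does not depend on $x$, so this is $\epsilon$-LDP. It succeeds with probability at least $\frac{e^\epsilon}{1+e^\epsilon}-O(M^{-1/4})$.

### 5.1 Main Result

**Theorem 5.1.** For every private-coin $(n,\epsilon,0)$-protocol with $n\ge1$, there is an $x\in\mathcal V_M$ on which the success probability is at most
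$$\frac{e^\epsilon}{1+e^\epsilon}+O\big(n^{5/2}e^{\epsilon n}M^{-1/8}\big).$$

For large $M$, one user at $\epsilon=1$ succeeds with probability above $0.72$. At $\epsilon=1/2$ the first term is below $0.63$, so success probability $2/3$ requires $\Omega(\log M)$ private-coin users. With public coins, Theorem 1.4 shows that $O(1)$ users suffice.

**Our technique.** We make $x$ equal to $-1$ on the positions that the server favors in advance. Independent reports rarely point to the same one of the other positions. A report that does not point to the output position has little effect on whether that position is correct. So the server benefits from essentially one report.

### 5.2 Proof of Theorem 5.1

Extend the randomizers to $\{\pm1\}^M$ by treating strings outside $\mathcal V_M$ as the all-ones string. Write $\min_x\Pr[Q_i(x)=z]=\alpha_i\mu_i(z)$, where $\mu_i$ is a distribution and $\alpha_i\le1$. On input $x$, report $i$ has a density $r_i^x$ with respect to $\mu_i$, and privacy gives
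$$\alpha_i\le r_i^x\le\alpha_ie^\epsilon.$$
Below, $\Pr$ and $\mathbb E$ refer to running the server on independent reports $z_i\sim\mu_i$.

Let $h=\lfloor M^{1/4}\rfloor$. Call a position $j$ *popular* if $\Pr[J=j]>h^{-3}$. Say that report $z_i$ *names* $j$ if $\Pr[J=j\mid z_i]>1/h$. Split the event that $J$ is unpopular into:

- $E_0$, on which no report names $J$;
- $E_i$ for $i\in[n]$, on which only report $i$ names $J$;
- $E_*$, on which at least two reports name $J$.

By Markov's inequality, $z_i$ names $j$ with probability at most $h\Pr[J=j]$. The reports are independent, so
$$\Pr[E_*]\le n^2h^2\sum_{j\text{ unpopular}}\Pr[J=j]^2\le n^2/h.\tag{4}$$

Choose $x$ to be $-1$ on popular positions and independently uniform elsewhere. There are at most $M^{3/4}$ popular positions. By Chebyshev's inequality, $x\in\mathcal V_M$ except with probability $M^{-1/2}$.

**Claim 5.2.** Let $i\in\{0,\dots,n\}$ and $I=[n]\setminus\{i\}$. Then
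$$\mathbb E_x\sup_f\Big|\mathbb E\Big[\mathbf 1_{E_i}\,x_J\prod_{l\in I}f_l(z_l)\Big]\Big|\le3n^{3/2}h^{-1/2},$$
where the supremum is over functions $f_l$ with values in $[0,1]$.

*Proof.* We restrict to a random grid, as in sampling estimates of the cut norm [AFKK03]. Put $p_j(z_I)=\Pr[E_i,\,J=j\mid z_I]$, which is zero for popular $j$. For each $l\in I$, draw $h$ independent samples from $\mu_l$. Each index $a\in[h]^I$ selects a tuple $z^a$ of these samples. For fixed $x$ and $f$, the inner expectation in the claim is the mean, over the grid, of
$$\sum_jx_j\operatorname*{avg}_a\Big[p_j(z^a)\prod_{l\in I}f_l(z^a_l)\Big].$$

Moving the supremum inside the mean over the grid can only increase it. For a fixed grid, the expression is affine in each of at most $nh$ values of the $f_l$. Its absolute value is therefore at most its maximum over $2^{nh}$ zero-one choices. Each choice gives a Rademacher sum in $x$ with variance at most
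$$\sigma^2=\sum_j\big(\operatorname*{avg}_ap_j(z^a)\big)^2.$$
The expected maximum is thus at most $\sigma\sqrt{2\ln(2^{nh+1})}$.

To bound $\mathbb E\sigma^2$, expand the square and consider $\sum_j\mathbb E[p_j(z^a)p_j(z^{a'})]$ for a pair $a,a'$.

- If $a$ and $a'$ agree nowhere, this equals $\sum_j\Pr[E_i,J=j]^2\le h^{-3}$.
- If they agree only at $l$, it equals $\mathbb E\sum_j\Pr[E_i,J=j\mid z_l]^2$. This is at most $1/h$, because $z_l$ does not name $J$ on $E_i$. At most an $n/h$ fraction of pairs are of this kind.
- If they agree in two or more places, it is at most 1. At most an $n^2/h^2$ fraction of pairs are of this kind.

Hence $\mathbb E\sigma^2\le3n^2/h^2$, and Jensen's inequality gives the claim. ∎

Let $\kappa=\tanh(\epsilon/2)$, so that $\frac{1+\kappa}2=\frac{e^\epsilon}{1+e^\epsilon}$. Since $x$ is $-1$ on popular positions, the success probability on $x$ is at most
$$\frac{1+\kappa}2+\frac12\,\mathbb E\Big[\mathbf 1\{J\text{ unpopular}\}\,(x_J-\kappa)\prod_{l=1}^nr_l^x(z_l)\Big].$$
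By (4), the event $E_*$ contributes at most $e^{\epsilon n}n^2/h$ to the expectation. On $E_0$ we use $x_J-\kappa\le x_J$. On $E_i$ with $i\ge1$ we use
$$(x_J-\kappa)\,r_i^x(z_i)\le\alpha_i(1+\kappa)\,x_J.$$
For $x_J=1$ this follows from $(1-\kappa)e^\epsilon=1+\kappa$. For $x_J=-1$ it follows from $r_i^x\ge\alpha_i$.

All the $r_l^x$, and the factor $\alpha_i(1+\kappa)$, lie in $[0,e^\epsilon]$. By Claim 5.2, each of $E_0,\dots,E_n$ therefore contributes at most $3e^{\epsilon n}n^{3/2}h^{-1/2}$ on average over $x$. The average success probability is thus at most
$$\frac{1+\kappa}2+O\big(n^{5/2}e^{\epsilon n}M^{-1/8}\big).$$
Restricting to $x\in\mathcal V_M$ adds at most $M^{-1/2}$, which proves the theorem. ∎

## References

[ACFT19] J. Acharya, C. Canonne, C. Freitag, H. Tyagi. Test without trust: Optimal locally private distribution testing. AISTATS 2019.

[AFKK03] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. JCSS, 2003.

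[AKZHL17] B. Avent, A. Korolova, D. Zeber, T. Hovden, B. Livshits. BLENDER: Enabling local search with a hybrid differential privacy model. USENIX Security 2017.

[BB20] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS 2020.

[BBNS19] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.

[BM15] M. Braverman, J. Mao. Simulating noisy channel interaction. ITCS 2015.

[BNS18] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS 2018.

[BS15] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC 2015.

[CSUZZ19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[DJW13] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.

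[DR19] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.

[ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.

[JMR20] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA 2020.

[KLNRS08] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.

[LBP24] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[LC64] L. Le Cam. Sufficiency and approximate sufficiency. Ann. Math. Statist., 1964.

[McL11] D. McLeish. A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods Appl., 2011.

[MW15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Ann. Statist., 2015.

[NP05] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.

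[Nus96] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. Ann. Statist., 1996.

[RG15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.
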